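# Density Estimation for Biased Data near the Critical Radius of a Sobolev Ball

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Risk, Density Estimation, Biased Data, Sobolev Spaces, Critical Radius.

**Abstract.** A density supported in an interval of length $A$ must satisfy $\|f^{(N)}\|_r\ge L_*$ for some $L_*=L_*(A)>0$. We ask how well such a density can be estimated when the radius of the Sobolev ball is $L=(1+\varepsilon)L_*$. For $N\ge1$, $1<r<\infty$, $1\le p<\infty$, and a known biasing function bounded away from zero and infinity, we determine the minimax $L_p$ risk up to constants, uniformly in the sample size and in $0\le\varepsilon\le1$. The usual lower bound holds for every $L>L_*$ and fails at $L=L_*$. For $r>2$, a new change of regime appears at $p=(2N+1)(2r-2)/(2r-3)$.

## Introduction

Let $X$ have an unknown density $f$. In the biased data model one observes i.i.d. variables $Y_1,\dots,Y_n$ with density $gf/\mu$, where $g$ is known and $\mu=\int gf$. Such samples arise when the chance of recording a unit depends on its value; see Efromovich [2].

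Without bias, the $L_p$ rates over Sobolev and Besov balls are classical, both in regression [3] and in density estimation [4]. For biased data, Wang and Zhou [1] consider densities with support of length at most $A$ and $\|f^{(N)}\|_r\le L$. They state that the minimax risk is at least a constant times

$$\max\Big\{\Big(\frac{\ln n}{n}\Big)^{\frac{N-1/r+1/p}{2(N-1/r)+1}},\ n^{-\frac N{2N+1}}\Big\}.\tag{1}$$

Wavelet estimators for this model are studied in [5].

The statement in [1] imposes no relation between $A$ and $L$, but one is needed. A density must enclose unit area within its support, so the ball is empty below a critical radius $L_*$. The proof in [1] perturbs a density with a flat piece, which requires room in the ball. For which radii is (1) true, and what replaces it as that room disappears?

We answer this for $1<r<\infty$, $1\le p<\infty$ and $g$ bounded above and below. At $L=L_*$ the ball is a location family and (1) is false. At $L=(1+\varepsilon)L_*$ the risk is not obtained by putting a single effective radius into the classical formula.

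- For $r\le2$, the ball behaves like the sum of a $W_2^N$ ball of radius $\varepsilon^{1/2}$ and a $W_r^N$ ball of radius $\varepsilon^{1/r}$.
- For $r>2$, perturbations are cheapest near the $N$ interior zeros of the $N$th derivative of the smoothest density. These points govern the risk once $p$ exceeds a new critical value.

The endpoint $r=1$, allowed in [1], is not treated here.

We know of no earlier study of the risk near this threshold. Where the dependence on the radius has been followed, as in [3, 6], it is a power of $L$. Several of our ingredients are known. The smoothest density for $r=2$ appears in [7, 8], and the duality in Lemma 1 is classical (compare [9]). Lemmas 5 and 6 adapt the pointwise bandwidth selection and maximal function arguments of [3, 6, 10]. We apply them after a parametric start, as in [11]. The rate $(n\ln n)^{-1/2}$ for locating a density that vanishes linearly at an endpoint goes back to Woodroofe [12].

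## Preliminaries

Throughout, $N\ge1$ is an integer, $1<r<\infty$, $1\le p<\infty$ and $0<g_1\le g\le g_2<\infty$. Let $\tilde W_r^N(A,L)$ be the set of densities $f\in W_r^N(\mathbb R)$ that are supported in some interval of length $A$ and satisfy $\|f^{(N)}\|_r\le L$. The position of the interval is unknown. Put

$$R_n(L)=\inf_{\hat f}\ \sup_{f\in\tilde W_r^N(A,L)}E\|\hat f-f\|_p .$$

The constants in $\lesssim$ and $\asymp$ depend only on $N,r,p,A$ and $g_2/g_1$.

Write $q=2N+1$. For $t>1$ let $s_t=N-1/t$, $\gamma_t=(s_t+1/p)/(2s_t+1)$, and

$$\psi_t(z)=\max\big\{(\ln(ez)/z)^{\gamma_t},\,z^{-N/q}\big\}\quad(z\ge1),\qquad\psi_t(z)=1\quad(z<1).$$

Thus (1) has order $\psi_r(n)$. The first term in the maximum dominates if $p\ge tq$. The second dominates, up to a constant, if $p<tq$.

Let $r'=r/(r-1)$, and let $Q$ be the monic polynomial of degree $N$ with the least norm $\|Q\|_{r'}$ in $L_{r'}[-1,1]$. Define

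$$L_*=(2/A)^{N+1-1/r}\,N!/\|Q\|_{r'} .$$

A dilation reduces everything to $A=2$, which we assume in the lemmas and proofs. For all real $x$ put

$$u_*(x)=\frac{(-1)^NN!}{\|Q\|_{r'}^{r'}}|Q(x)|^{r'-1}\operatorname{sgn}Q(x),\qquad F(x)=\int_{-1}^x\frac{(x-y)^{N-1}}{(N-1)!}u_*(y)\,dy,$$

and let $f_*=F1_{[-1,1]}$.

**Lemma 1.** *The polynomial $Q$ has $N$ simple zeros, all in $(-1,1)$. The function $f_*$ is an even density, with $f_*\asymp(1-x^2)^N$ and $|f_*'|\lesssim(1-x^2)^{N-1}$ on $(-1,1)$. The ball is empty for $L<L_*$, and for $L=L_*$ it consists of the translates of $f_*$.*

**Proof.** By the minimality of $Q$, the function $u_*$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $N$. Hence $Q$ changes sign $N$ times in $(-1,1)$, and $F^{(j)}(\pm1)=0$ for $j<N$. In particular $f_*\in W_r^N(\mathbb R)$.

For any $f\in W_r^N(\mathbb R)$ supported in $[-1,1]$, integration by parts gives

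$$\int f^{(N)}Q=(-1)^NN!\int f.\tag{2}$$

Thus $\int f_*=1$. By Hölder's inequality, $\int f=1$ implies $\|f^{(N)}\|_r\ge L_*$, with equality only for $f=f_*$. This uniqueness shows that $f_*$ is even.

If $F$ had a zero in $(-1,1)$, repeated use of Rolle's theorem would give $u_*$ at least $N+1$ zeros. So $f_*>0$ in $(-1,1)$. The endpoint estimates follow from $u_*(\pm1)\ne0$. ∎

For example, $f_*\propto(1-x^2)^N$ when $r=2$, and $f_*\propto1-|x|^{r'}$ when $N=1$. For $r>2$ we write

$$a=\frac{r-2}{r-1}\in(0,1).$$

**Lemma 2.** *Let $f\in W_r^N(\mathbb R)$ be a density supported in $[-1,1]$. For $|\tau|\le1$, put $w_\tau=f^{(N)}-u_*(\cdot-\tau)$, and let $d_\tau$ be the distance to the zeros of $Q(\cdot-\tau)$. Then*

$$\|f^{(N)}\|_r^r-L_*^r\asymp\int_{-1}^1(|u_*|+|w_0|)^{r-2}w_0^2 .\tag{3}$$

*If $\|f^{(N)}\|_r\le(1+\varepsilon)L_*$ with $0\le\varepsilon\le1$, then $\|f-f_*\|_\infty\lesssim\sqrt\varepsilon$ and*

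$$\begin{aligned}\int_{-1}^1\min\{w_\tau^2,|w_\tau|^r\}&\lesssim\varepsilon+\tau^2&&(r\le2),\\ \int_{-1}^1\big(d_\tau^aw_\tau^2+|w_\tau|^r\big)&\lesssim\varepsilon+\tau^2&&(r>2).\end{aligned}\tag{4}$$

**Proof.** Let $V(x)=|x|^{r/2}\operatorname{sgn}x$. For real $x,y$,

$$|x+y|^r-|x|^r-r|x|^{r-1}(\operatorname{sgn}x)y\asymp(|x|+|y|)^{r-2}y^2\asymp\big(V(x+y)-V(x)\big)^2 .$$

Indeed, by homogeneity we may take $|x|+|y|=1$, and then use Taylor's formula for small $y$ and compactness elsewhere.

The function $|u_*|^{r-1}\operatorname{sgn}u_*$ is a multiple of $Q$, and $\int_{-1}^1Qw_0=0$ by (2). Integrating the preceding display proves (3). It also gives $\|V(f^{(N)})-V(u_*)\|_{L_2[-1,1]}\lesssim\sqrt\varepsilon$.

Now $V(u_*)$ is a multiple of $|Q|^{r'/2}\operatorname{sgn}Q$, which lies in $W_2^1[-2,2]$ because $r'>1$. Therefore

$$\|V(f^{(N)})-V(u_*(\cdot-\tau))\|_{L_2[-1,1]}\lesssim\sqrt\varepsilon+|\tau|.$$

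Since $|u_*(\cdot-\tau)|\asymp d_\tau^{1/(r-1)}\lesssim1$ on $[-1,1]$, this gives (4).

Finally, (4) yields $\int_{-1}^1|w_0|\lesssim\sqrt\varepsilon$. For $r\le2$, split according to whether $|w_0|\le1$. For $r>2$, use the Cauchy–Schwarz inequality and the integrability of $d_0^{-a}$. Integrating $N$ times bounds $f-f_*$. ∎

In particular, all densities in $\tilde W_r^N(2,2L_*)$ are bounded by a constant $B$. Let $R_n^0(L)$ denote the minimax risk for direct data, that is, for $g\equiv1$.

**Lemma 3.** *Let $\vartheta=g_1/g_2$ and $n'=\lfloor\vartheta n/2\rfloor$. For $L_*\le L\le2L_*$,*

$$R_n(L)\le R^0_{n'}(L)+Ce^{-\vartheta n/8},\qquad R^0_n(L)\le R_{n'}(L)+Ce^{-\vartheta n/8}.$$

**Proof.** Keeping $Y_i$ with probability $g_1/g(Y_i)$ produces a sample from $f$. Keeping a direct observation $X_i$ with probability $g(X_i)/g_2$ produces a sample from $gf/\mu$. Both acceptance probabilities are at least $\vartheta$, so fewer than $n'$ points survive with probability at most $e^{-\vartheta n/8}$. On that event use the estimate $0$. The loss is convex, so the randomization can be averaged out. ∎

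Fix a compact interval $S\subset(-1,1)$ containing the zeros of $Q$ in its interior. The next lemma is a localized form of the usual lower bounds.

**Lemma 4.** *Let $t>1$ and $c_1>0$ be constants. Let $I_j\subset S$ be finitely many nonoverlapping intervals of lengths $\ell_j$, let $0<b_j\le1$, and put $z_j=nb_j^2\ell_j^q$. Suppose the ball contains every density $f_*+v$ such that $v$ is smooth, supported in $\bigcup I_j$, and $\|v^{(N)}\|_{L_t(I_j)}\le c_1b_j\ell_j^{1/t}$ for all $j$. Then*

$$R_n^0(L)\gtrsim\Big(\sum_j\big[b_j\ell_j^{N+1/p}\min\{1,z_j^{-N/q}\}\big]^p\Big)^{1/p},\qquad R_n^0(L)\gtrsim b_1\ell_1^{N+1/p}\psi_t(z_1).$$

**Proof.** Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$, and a small constant $c$. All perturbations below are at most $f_*/2$ in absolute value. So the Kullback–Leibler divergence between two of the perturbed densities is at most a constant times their squared $L_2$ distance.

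Divide $I_j$ into $\lceil z_j^{1/q}\rceil$ cells of equal length $h_j$. On a cell with left endpoint $x_i$ put $v_i=cb_jh_j^N\phi((\cdot-x_i)/h_j)$. Every $f_*+\sum\omega_iv_i$ with $\omega_i\in\{0,1\}$ is in the ball, and $n\|v_i\|_2^2\lesssim c^2$.

Let $\omega$ be uniform. Given $\hat f$, choose $\hat\omega_i$ by minimum $L_p$ distance on the $i$th cell. By Pinsker's inequality, $P(\hat\omega_i\ne\omega_i)\ge1/4$. Put

$$T=\sum\|v_i\|_p^p1\{\hat\omega_i\ne\omega_i\},\qquad T_0=\sum\|v_i\|_p^p.$$

The loss is at least $T^{1/p}/2$, and $ET^{1/p}\ge T_0^{1/p-1}ET\ge T_0^{1/p}/4$. This is the first bound.

For the second bound we may now assume $z_1\ge1$. Divide $I_1$ into $M=\lceil(z_1/\ln(ez_1))^{1/(2s_t+1)}\rceil+2$ cells of length $h$. Consider $f_*$ and the $M$ densities $f_*+v_i$, where $v_i=cb_1\ell_1^{1/t}h^{s_t}\phi((\cdot-x_i)/h)$. They lie in the ball, and

$$n\|v_i\|_2^2\lesssim c^2\ln M,\qquad\|v_i\|_p\asymp b_1\ell_1^{N+1/p}(\ln(ez_1)/z_1)^{\gamma_t}.$$

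Fano's inequality [13] says that a test among $M+1$ laws, each within divergence $\varkappa$ of one of them, has maximal error at least $1-(\varkappa+\ln2)/\ln(M+1)$. Here this is at least $1/4$ for small $c$. Together with the first bound, this proves the second. ∎

For an integrable function $w$ and a positive measurable function $H$, define

$$\mathcal E_w(x)=\inf_{0<h\le H(x)}\Big\{h^{N-1}\int_{x-h}^{x+h}|w|+\Big(\frac{\ln(eH(x)/h)}{nh}\Big)^{1/2}\Big\}.$$

We call the two terms the bias and the noise. Taking the smaller of two bandwidths shows that $\mathcal E_{w_1+w_2}\le\mathcal E_{w_1}+\mathcal E_{w_2}$. Also $\mathcal E_{Zw}\le Z\mathcal E_w$ for $Z\ge1$.

**Lemma 5.** *Let $D$ be an interval with $c_0\le|D|\le2$, where $c_0>0$ is a constant. Let $f_0\in W_1^N(D)$ and $H$ be given. There is an estimator, based on $n$ direct observations, such that for every density $f\le B$ with $f\in W_1^N(D)$,*

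$$E\|\hat f-f\|_{L_p(D)}\lesssim\|\mathcal E_w\|_{L_p(D)}+n^{-1/2},\qquad w=(f-f_0)^{(N)}1_D .$$

**Proof.** Fix $x\in D$. Replacing $H$ by $\min\{H,c_0/2\}$ raises $\mathcal E_w(x)$ by at most $Cn^{-1/2}$, so assume $H\le c_0/2$. If $nH<1$, then $\mathcal E_w(x)\ge1$ and the estimate $0$ suffices.

Otherwise let $h_j=2^{-j}H$ for those $j\ge0$ with $nh_j\ge1$. Take a bounded kernel $K$ on $[0,1]$ that reproduces polynomials of degree less than $N$. Put $K_j(y)=h_j^{-1}K(\pm(y-x)/h_j)$, with the sign chosen so that its support lies in $D$. Define

$$\hat f_j=f_0(x)+\frac1n\sum_iK_j(X_i)-\int K_jf_0,\qquad\xi_j=\hat f_j-E\hat f_j .$$

Taylor's formula gives $|E\hat f_j-f(x)|\le\beta_j:=Ch_j^{N-1}\int_{x-h_j}^{x+h_j}|w|$.

Let $\eta(j,y)=C\big(\sqrt{y/(nh_j)}+y/(nh_j)\big)$. Bernstein's inequality gives $P(|\xi_j|>\eta(j,y))\le2e^{-y}$. Put $\eta_j=\eta(j,p(j+1))$ and $\zeta=\max_j(|\xi_j|-\eta_j)_+$. Then

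$$E\zeta^p\lesssim\sum_j(nh_j)^{-p/2}e^{-pj}\lesssim(nH)^{-p/2}.$$

Let $\Delta_j=\max_{i\ge j}(|\hat f_i-\hat f_j|-2\eta_i)_+$, and let $\hat\jmath$ minimize $\Delta_j+2\eta_j$. Since $\beta_j$ decreases and $\eta_j$ increases, $\Delta_j\le2\beta_j+2\zeta$. Moreover $|\hat f_{\hat\jmath}-\hat f_j|\le2(\Delta_j+2\eta_j)$. Hence, for every $j$,

$$|\hat f_{\hat\jmath}-f(x)|\le5(\beta_j+\eta_j+\zeta).$$

Let $\hat f(x)$ be $\hat f_{\hat\jmath}$ truncated to $[0,B]$. If the noise at a bandwidth $h$ exceeds $1/2$, it dominates the error up to a constant, by truncation. Otherwise use the last display with $h/2<h_j\le h$. Thus $E|\hat f(x)-f(x)|^p\lesssim\mathcal E_w(x)^p$. Integrate over $D$ and apply Jensen's inequality. ∎

**Lemma 6.** *Write $H=(nb^2)^{-1/q}$ for a positive function $b$, and put $\rho=(nH)^{-1/2}=(b/n^N)^{1/q}$. Let $m$ be the centered Hardy–Littlewood maximal function of $w$, and let $t>1$.*

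*(i) If $0<p'<tq$, then $\mathcal E_w^{p'}\lesssim\rho^{p'}\big(1+(m/b)^t\big)$.*

*(ii) Let $p\ge tq$, $\|w\|_t\lesssim\mathcal L$, $\Lambda\ge1$ and $h_*=(\Lambda/(n\mathcal L^2))^{1/(2s_t+1)}$. If $\ln(eH/h_*)\le\Lambda$ on a set $G$, then*

$$\|\mathcal E_w\|_{L_p(G)}\lesssim\|\rho\|_{L_p(G)}+\mathcal L\big(\Lambda/(n\mathcal L^2)\big)^{\gamma_t}.$$

**Proof.** The bias is at most $2h^Nm$. Taking $h=H(1+m/b)^{-2/q}$ gives $\mathcal E_w\lesssim\rho(1+m/b)^{1/q}\ln^{1/2}(e+m/b)$, which proves (i).

In (ii), the bias is also at most $C\mathcal Lh^{s_t}$. Take $h=\min\{H,h'\}$ with $h'=\max\{h_*,(\Lambda/(nm^2))^{1/q}\}$. On $G$ we obtain

$$\mathcal E_w\lesssim\rho+\Big(\frac{\Lambda}{nh'}\Big)^{1/2}=\rho+\min\big\{\mathcal Lh_*^{s_t},\,(m(\Lambda/n)^N)^{1/q}\big\}.$$

By the maximal inequality, the integral of the $p$th power of this minimum is at most

$$(\mathcal Lh_*^{s_t})^{p-tq}(\Lambda/n)^{Nt}\int m^t\lesssim\mathcal L^ph_*^{ps_t+1}.\qquad∎$$

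## Main result

Put $\pi_n=n^{-1/2}$ if $N\ge2$, and $\pi_n=(n\ln n)^{-1/2}$ if $N=1$. Also put

$$\Phi_0=(\varepsilon^{1/2}n^{-N})^{1/q}.$$

For $r>2$ and $n\varepsilon>1$, define

$$p_c=\frac{2q}{1+a}=(2N+1)\frac{2r-2}{2r-3},\qquad\ell=\max\big\{\varepsilon^{1/(3-a)},\,(n\varepsilon)^{-1/(2N-a)}\big\},$$

$$b_0=\varepsilon^{1/2}\ell^{-(1+a)/2},\qquad z=nb_0^2\ell^q.$$

Then $q<p_c<2q$ and $z\ge1$.

**Theorem 7.** *Let $N\ge1$, $1<r<\infty$, $1\le p<\infty$ and $0<g_1\le g\le g_2<\infty$. Uniformly in $n\ge2$ and $0\le\varepsilon\le1$,*

$$R_n\big((1+\varepsilon)L_*\big)\asymp\pi_n+\Phi .$$

*Here $\Phi=\sqrt\varepsilon$ if $n\varepsilon\le1$, while for $n\varepsilon>1$,*

$$\Phi=\begin{cases}\varepsilon^{1/2}\psi_2(n\varepsilon)+\varepsilon^{1/r}\psi_r(n\varepsilon^{2/r}),&r\le2,\\[2pt] \Phi_0,&r>2,\ p<p_c,\\[2pt] \Phi_0\,(\ln(e/\ell))^{a/(2q)},&r>2,\ p=p_c,\\[2pt] b_0\,\ell^{N+1/p}\,\psi_r(z),&r>2,\ p>p_c.\end{cases}$$

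The estimator attaining this rate uses the value of $\varepsilon$. For fixed $\varepsilon$, the theorem gives the order of the best constant in (1).

**Corollary 8.** *Under the same assumptions, the lower bound (1) holds for every $L>L_*$ and fails for $L=L_*$. For $0<\varepsilon\le1$, the lower and upper limits of $R_n((1+\varepsilon)L_*)/\psi_r(n)$ as $n\to\infty$ have the following order, uniformly in $\varepsilon$.*

| Range | Order |
|---|---|
| $r\le2,\ p<rq$; or $r>2,\ p<p_c$ | $\varepsilon^{1/(2q)}$ |
| $r>2,\ p=p_c$ | $\varepsilon^{1/(2q)}(\ln(e/\varepsilon))^{a/(2q)}$ |
| $r>2,\ p_c<p<rq$ | $\varepsilon^{((r-1)/p+1/q)/(2r-1)}$ |
| $p\ge rq$ | $\varepsilon^{(1-2\gamma_r)/r}$ |

For $r>2$ and $p>p_c$ there is an intermediate range of sample sizes, $\varepsilon^{-1}<n\le\varepsilon^{-(2N+3-2a)/(3-a)}$, in which the risk has order

$$n^{-1/2}(n\varepsilon)^{(1/2-1/p)/(2N-a)}.$$

For instance, take $N=1$, $r=3$ and $p=6$. The risk has order $n^{-5/18}\varepsilon^{2/9}$ for $\varepsilon^{-1}<n\le\varepsilon^{-8/5}$. The classical power of $n$ appears only afterwards, when the order is $n^{-1/3}\varepsilon^{2/15}$.

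**Proof of Theorem 7.** The order of $\pi_n+\Phi$ is unchanged when $n$ is multiplied by a constant. The risk is bounded and nonincreasing in $n$. By Lemma 3, it therefore suffices to treat direct data and large $n$. We note that

$$\Phi\ge\Phi_0\ge n^{-1/2}\qquad\text{when }n\varepsilon>1.\tag{5}$$

For $p>p_c$ this follows from $\Phi\ge b_0\ell^{N+1/p}z^{-N/q}=\ell^{1/p-1/p_c}\Phi_0$ and $\ell\le1$.

*Step 1. The lower bound.* Compare $f_*$ with $f_*(\cdot-\delta)$ for small $\delta>0$. Their means differ by $\delta$, so their $L_p$ distance is at least $c\delta$. By Lemma 1, $|(\sqrt{f_*})'|^2\lesssim(1-x^2)^{N-2}$. Their squared Hellinger distance is therefore $O(\delta^2)$ for $N\ge2$ and $O(\delta^2\ln(1/\delta))$ for $N=1$. Le Cam's two-point bound [13], with $\delta=c\pi_n$, gives $R_n^0\gtrsim\pi_n$.

Now let $\varepsilon>0$. By (3), a density $f_*+v$ supported in $[-1,1]$ belongs to the ball whenever

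$$\int(|u_*|+|v^{(N)}|)^{r-2}|v^{(N)}|^2\le c\varepsilon.\tag{6}$$

Take a fixed interval in $S$ on which $|u_*|\asymp1$, and let $v$ be supported there. The left side of (6) is at most $C\min\{\|v^{(N)}\|_2^2,\|v^{(N)}\|_r^r\}$ for $r\le2$, and at most $C(\|v^{(N)}\|_2^2+\|v^{(N)}\|_r^r)$ for $r>2$.

So Lemma 4 applies with $(t,b_1)=(2,\varepsilon^{1/2})$ and $(r,\varepsilon^{1/r})$ when $r\le2$, and with $(t,b_1)=(r,\varepsilon^{1/2})$ when $r>2$. This gives $R_n^0\gtrsim\Phi$ except when $n\varepsilon>1$, $r>2$ and $p\ge p_c$.

In that case, fix a zero $x_0$ of $Q$. For $\ell\le\lambda\le1$ put $I_\lambda=[x_0+c\lambda,x_0+2c\lambda]\subset S$. If $b^2\le\varepsilon\lambda^{-1-a}$, then $b\le\lambda^{1/(r-1)}$, because $\varepsilon\le\lambda^{3-a}$. Hence, if $\|v^{(N)}\|_{L_r(I_\lambda)}\le c_1b\lambda^{1/r}$ with $c_1\le1$, the contribution of $I_\lambda$ to (6) is at most

$$Cc_1^2(\lambda^{1+a}b^2+\lambda b^r)\lesssim c_1^2\lambda^{1+a}b^2 .$$

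For $p>p_c$, apply Lemma 4 with $t=r$, the single interval $I_\ell$, and $b=b_0$. This gives $R_n^0\gtrsim\Phi$.

For $p=p_c$, let $J=\ln(e/\ell)$. Use all the intervals $I_\lambda$ with $\lambda=2^{-j}\in[\sqrt\ell,1]$, and take $b_\lambda^2=\varepsilon\lambda^{-1-a}/J$. The number of intervals has order $J$, so (6) holds for small $c_1$. Also

$$nb_\lambda^2\lambda^q\ge\ell^{-(2N-a)/2}/J\gtrsim1.$$

Each interval thus contributes a term of order $\lambda(b_\lambda/n^N)^{p/q}=\Phi_0^pJ^{-p/(2q)}$ to the sum in Lemma 4. Since $1/p_c-1/(2q)=a/(2q)$, we again obtain $R_n^0\gtrsim\Phi$.

*Step 2. The upper bound for $n\varepsilon\le1$.* We may use $2n$ observations. All estimators below commute with translations, so in the analysis we take $f$ to be supported in $[-1,1]$.

Let $\hat\tau$ be the mean of the first $n$ observations. Since $f_*$ is even, Lemma 2 gives

$$|\hat\tau|\le1,\qquad E\hat\tau^2\lesssim n^{-1}+\varepsilon.\tag{7}$$

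As $f_*$ is Lipschitz, $\|f_*(\cdot-\tau)-f\|_p\lesssim|\tau|+\sqrt\varepsilon$ for every $\tau$. For $N\ge2$, the estimator $f_*(\cdot-\hat\tau)$ therefore suffices.

For $N=1$ we improve $\hat\tau$ using the other $n$ observations. Let $h=n^{-1/4}$ and $\chi(x)=c_n(1+x)^{-1}1_{[-1+h,-1/2]}(x)$, where $c_n$ is chosen so that $\int\chi f_*'=1$. Then $c_n\asymp1/\ln n$ and $\|\chi\|_1\lesssim1$. Put

$$\tilde\tau=\hat\tau-\frac1n\sum_{i>n}\chi(X_i-\hat\tau)+\int\chi f_* .$$

By Hoeffding's inequality, $|\hat\tau|\le h/2$ outside an event of probability at most $2e^{-c\sqrt n}$. Given such a value of $\hat\tau$, Taylor's formula and Lemma 2 give

$$\int\chi(x)f(x+\hat\tau)\,dx=\int\chi f_*+\hat\tau+O(\hat\tau^2+\sqrt\varepsilon),$$

$$\int\chi(x)^2f(x+\hat\tau)\,dx\lesssim c_n^2\int_h^{1/2}\frac{y+\sqrt\varepsilon}{y^2}\,dy\lesssim\frac1{\ln n}.$$

The loss is bounded on the exceptional event. Hence $f_*(\cdot-\tilde\tau)$ has risk at most $C((n\ln n)^{-1/2}+\sqrt\varepsilon)$.

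*Step 3. The estimator for $n\varepsilon>1$.* Let $D$ be the convex hull of the first $n$ observations, and let $c_0=1/(4B)$. The event $|D|<c_0$ has probability at most $2^{1-n}$, and on it we use the estimate $0$.

Otherwise, estimate $f$ by $0$ outside $D$. On $D$, apply Lemma 5 to the other $n$ observations, with $f_0=F(\cdot-\hat\tau)$ and a function $b$ chosen below. We start from the continuation $F$, rather than $f_*$, so that an error in $\hat\tau$ creates no singularity at the ends of the support.

First consider the error outside $D$. The mass $U=\int_{D^c}f$ has expectation $2/(n+1)$. For $x\notin D$ and $h>0$,

$$f(x)\le U/h+\int_{x-h}^{x+h}|f'| .$$

If $N\ge2$, then $f'$ is bounded, so $f\lesssim\sqrt U$ outside $D$. The expected error there is $O(n^{-1/2})$.

If $N=1$, put $t=\min\{r,2\}$, $s=1-1/t$ and $\mathcal L=\varepsilon^{1/t}$. By (3), the part of $f'$ on which $|f'|>2\sup_{[-1,1]}|u_*|$ has $L_t$ norm $O(\mathcal L)$. Hence $f(x)\lesssim U/h+h+\mathcal Lh^s$. Choose $h=\min\{n^{-1/2},(n\mathcal L)^{-1/(s+1)}\}$ and interpolate between $L_1$ and $L_\infty$. This gives

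$$\|f1_{D^c}\|_p\lesssim(1+nU)\Big(n^{-1/2}+\mathcal L(n\mathcal L)^{-\frac{s+1/p}{s+1}}\Big).$$

The last term in parentheses is at most $\mathcal L\psi_r(n\mathcal L^2)$ if $r<2$, and at most $\Phi_0$ if $r\ge2$. By (5), the expected error outside $D$ is $O(\Phi)$ in all cases.

On $D$, put $Z=1+\hat\tau^2/\varepsilon$, $w=Z^{-1}(f-f_0)^{(N)}1_D$ and $d=d_{\hat\tau}$. By (7), $EZ\lesssim1$. By Lemma 5 and (5), it remains to prove the deterministic bound

$$\|\mathcal E_w\|_{L_p(D)}\lesssim\Phi.\tag{8}$$

*Step 4. Proof of (8) for $r\le2$.* By (4), $w=w_1+w_2$ with $\|w_1\|_2\lesssim\varepsilon^{1/2}$ and $\|w_2\|_r\lesssim\varepsilon^{1/r}$. Take $b=\sqrt\varepsilon$, so that $H\le1$ and $\rho=\Phi_0$.

We treat the two parts separately, with $(t,\mathcal L)=(2,\varepsilon^{1/2})$ and $(r,\varepsilon^{1/r})$ respectively. In both cases $\mathcal L\le b$.

- If $p<tq$, Lemma 6(i) and the maximal inequality give the bound $C\Phi_0$.
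- If $p\ge tq$ and $n\mathcal L^2\ge1$, Lemma 6(ii) with $\Lambda=\ln(en\mathcal L^2)$ gives $C(\Phi_0+\mathcal L\psi_t(n\mathcal L^2))$.
- If $n\mathcal L^2<1$, the choice $h=H$ gives $C(\Phi_0+\mathcal L)$.

Adding the bounds for the two parts proves (8).

*Step 5. Proof of (8) for $r>2$.* By (4),

$$\int d^aw^2+\int|w|^r\lesssim\varepsilon.\tag{9}$$

If $p<p_c$, choose $t$ with $\max\{1,p/q\}<t<2/(1+a)$. Then $d^{-at/(2-t)}$ is locally integrable, so Hölder's inequality gives $\|w\|_t\lesssim\sqrt\varepsilon$. Lemma 6(i) with $b=\sqrt\varepsilon$ proves (8).

Now let $p\ge p_c$. Since $d$ is the distance to a set of $N$ points and $0<a<1$,

$$\int_{x-h}^{x+h}d^{-a}\lesssim h\,(d(x)+h)^{-a}.\tag{10}$$

Hence the product of the averages of $d^a$ and $d^{-a}$ over any interval is bounded. By Muckenhoupt's theorem [14], this condition makes the maximal operator bounded on $L_2(d^a\,dx)$. It is also bounded on $L_r$, so (9) holds with $m$ in place of $w$.

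Set $J=\ln(e/\ell)$ if $p=p_c$, and $J=1$ if $p>p_c$. Define

$$k=1+d/\ell,\qquad b=b_0J^{-1/2}k^{-(1+a)/2},\qquad y=m/b,\qquad\rho_0=(b_0/n^N)^{1/q}.$$

Then

$$H=\ell\,(Jk^{1+a}/z)^{1/q},\qquad\rho=\rho_0J^{-1/(2q)}k^{-1/p_c},\qquad\rho_0=b_0\ell^Nz^{-N/q}=\ell^{-1/p_c}\Phi_0.$$

We use three facts.

First, $\int_Dk^{-1}\lesssim\ell\ln(e/\ell)$, and $\int_Dk^{-\theta}\lesssim\ell$ for each $\theta>1$.

Second, let $D'=D\cap\{d\ge\ell\}$ if $z=1$, and $D'=D$ if $z>1$. Then

$$\int_{D'}y^2k^{-1}\lesssim J\ell.\tag{11}$$

On $\{d\ge\ell\}$ this is the bound $\int d^am^2\lesssim\varepsilon$. If $z>1$, then $\ell=\varepsilon^{1/(3-a)}$, so $b_0^r\ell=\varepsilon$. Hölder's inequality then gives $\int_{\{d<\ell\}}m^2\lesssim\ell b_0^2$, which completes the proof of (11).

Third, on $G=D\cap\{k^a\ge z^2\}$ we have

$$\mathcal E_w\lesssim\rho_0\ln^{1/2}(eJ).\tag{12}$$

To see this, take $h=\ell(k^a/z)^{1/(2N)}$. On $G$ we have $\ell k^{a/(4N)}\le h\le H$ and $H/h\le(Jk^2)^{1/q}$. By (9), (10) and the Cauchy–Schwarz inequality, the bias is at most

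$$C\sqrt\varepsilon\,h^{N-1/2}(\ell k)^{-a/2}=C(nh)^{-1/2}.$$

Thus $\mathcal E_w\lesssim(n\ell)^{-1/2}k^{-a/(8N)}\ln^{1/2}(eJk)$. Since $(n\ell)^{-1/2}\le\rho_0$, this proves (12). Observe that $D\setminus D'$ lies in $G$ and has measure $O(\ell)$.

Suppose $p=p_c$. Lemma 6(i) with $t=2$, together with (11) and (12), gives

$$\int_D\mathcal E_w^p\lesssim\rho_0^p\ell\big(J^{1-p/(2q)}+\ln^{p/2}(eJ)\big)\lesssim\Phi_0^pJ^{pa/(2q)}.$$

This is (8).

Suppose $p>p_c$, so that $J=1$ and $\rho_0\ell^{1/p}\le\Phi$. For any $p'\in(p_c,2q)$, the same argument gives

$$\int_D\mathcal E_w^{p'}\lesssim\rho_0^{p'}\ell.\tag{13}$$

This settles the case $p<2q$. For $p\ge2q$, (12) and (13) give $\int_G\mathcal E_w^p\lesssim\rho_0^p\ell$. Since $G=D$ when $z=1$, only the set $D\setminus G$ with $z>1$ remains. In that case $b_0^r\ell=\varepsilon$.

If $2q\le p<rq$, the bound $\int m^r\lesssim\varepsilon$ becomes $\int y^rk^{-r(1+a)/2}\lesssim\ell$. Let $\theta$ be the affine function with $\theta(2)=1$ and $\theta(r)=r(1+a)/2$. By (11) and Hölder's inequality,

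$$\int_Dy^tk^{-\theta(t)}\lesssim\ell\qquad(2\le t\le r).$$

Now $\theta(t)<t(1+a)/2$ for $t<r$, so $\theta(p/q)<p/p_c$. We can therefore choose $t\in(p/q,r)$ with $\theta(t)\le p/p_c$. Lemma 6(i) then gives $\int_D\mathcal E_w^p\lesssim\rho_0^p\ell$.

If $p\ge rq$, apply Lemma 6(ii) on $D\setminus G$ with $t=r$ and $\mathcal L=\varepsilon^{1/r}=b_0\ell^{1/r}$. Here $n\mathcal L^2\ell^{2s_r+1}=z$, so $h_*\ge\ell/z$. Also $H\le\ell z^{4/(aq)}$ on $D\setminus G$. Hence $\Lambda=C\ln(ez)$ is admissible, and

$$\|\mathcal E_w\|_{L_p(D\setminus G)}\lesssim\rho_0\ell^{1/p}+b_0\ell^{N+1/p}(\ln(ez)/z)^{\gamma_r}\lesssim\Phi .$$

This proves (8) and the theorem. ∎

**Proof of Corollary 8.** At $\varepsilon=0$ the risk has order $\pi_n=o(\psi_r(n))$.

Fix $\varepsilon>0$ and let $n\to\infty$ in Theorem 7. For $r>2$ we eventually have $\ell=\varepsilon^{(r-1)/(2r-1)}$ and $b_0=\varepsilon^{1/(2r-1)}$, and substitution gives the table. For $r\le2$, the first term of $\Phi$ dominates if $p<rq$. If $r<2$ and $p\ge rq$, that term is $o(\psi_r(n))$, and the second term gives the last row. For $r=2$ the two terms coincide.

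Since $R_n(L)$ is nondecreasing in $L$, the bound (1) follows for every $L>L_*$. ∎
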